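# Tight Multi-class Optimistic Estimates without Enumerating All Class Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive subgroup discovery relies on optimistic estimates to discard parts of its search space, and tight estimates discard the most. For the Split and Gini quality functions with $c$ classes, the known tight estimate takes $O(c\,2^c)$ operations. In this paper, we compute the same value exactly at a much lower cost (for Gini, on subgroups other than the whole database). An expected number of $O(c\,2^{c/2})$ operations always suffices. For all class distributions of the database outside a set of vanishing relative volume, $2^{O(\sqrt c)}$ operations suffice, whatever the subgroup. If only $k$ classes have a frequency above half the sum of the squared frequencies, a greedy rule takes $O(2^k c\log c)$ operations. We also prove that, with class counts written in binary, computing the tight estimate is NP-hard for both functions, and that under the Strong Exponential Time Hypothesis its worst-case cost is exponential in $c$.

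## 1 Introduction

Subgroup discovery [Klö96, Wro97] searches a database for describable sets of rows that are large and have an atypical class distribution. Since there are exponentially many descriptions, exact algorithms prune with *optimistic estimates*, that is, upper bounds on the quality of all refinements of a subgroup.

Grosskreutz, Rüping and Wrobel [GRW08] identified the best such bound that can be derived from the class counts of a subgroup. For the Split, Gini and Pearson $\chi^2$ quality functions, this *tight* estimate is a maximum over all combinations of the $c$ classes, which they evaluate in $O(c\,2^c)$ operations. Unfortunately, this cost arises at every node of the search. In their main-memory experiments with 19 classes it outweighed the gain in pruning, and weaker estimates were faster overall. For the contingency-table version of $\chi^2$, Nijssen and Kok [NK06] give a pruning test that is linear in $c$. For Split and Gini, we know of no published improvement on the $O(c\,2^c)$ bound and of no hardness result.

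In this paper, we ask how much of the enumeration is needed for these two functions. We show that the cost can be bounded in terms of the class distribution of the database alone. Rare classes need no enumeration, because they can be added in a greedy order. Frequent classes can force a cost of $2^{\Omega(c)}$ only if many of them have almost the same frequency. We measure this by a *crowding number* $\kappa$, which is $O(\sqrt c)$ for almost all class distributions.

Our main contributions are thus

- (i) an exact algorithm with $2^{O(\kappa+c^\varepsilon)}$ operations for any fixed $\varepsilon>0$, and hence with $2^{O(\sqrt c)}$ operations for almost all class distributions;
- (ii) exact algorithms that halve the exponent in the worst case, and that are near-linear in $c$ when the number of frequent classes is bounded;
- (iii) a hardness proof, which shows that under the Strong Exponential Time Hypothesis the term $O(\kappa)$ in (i) cannot be replaced by $o(\kappa)$.

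Section 2 fixes the notation. Section 3 states the main theorem and develops the algorithms. Section 4 gives the lower bounds, and Section 5 concludes and discusses related work. Two technical proofs are in the appendix.

## 2 Preliminaries

In this section, we recall the quality functions and the result of [GRW08] on which we build.

### 2.1 Subgroups and Quality Functions

The database has $N$ rows and $c\ge2$ classes. Class $i$ makes up a fraction $\pi_i>0$ of the rows, called its *prior* (it is written $p_{0i}$ in [GRW08]). We put
$$P=\sum_{i=1}^c\pi_i^2 .$$
A subgroup has $m_i$ rows of class $i$ and size $n=\sum_i m_i\ge1$. Table 1 lists the quality functions. Gini is undefined for $n=N$, so **for Gini we assume $n<N$ throughout**. This is harmless for pruning, since a subgroup covering every row has all other subgroups among its subsets.

**Table 1.** Multi-class quality functions

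| Name | Definition |
|---|---|
| Split | $n\sum_i(m_i/n-\pi_i)^2$ |
| Gini | $\frac{n}{N-n}\sum_i(m_i/n-\pi_i)^2$ |
| Pearson's $\chi^2$ | $n\sum_i(m_i/n-\pi_i)^2/\pi_i$ |

### 2.2 The Tight Estimate

The tight estimate $oe_q^*$ of a subgroup is the largest quality of a nonempty subset of its rows. Classes with $m_i=0$ contribute no rows, so from now on we select only classes with $m_i>0$. For a set $S$ of such classes, let $q(S)$ be the quality of the subset consisting of all rows of the subgroup whose class is in $S$.

**Lemma 1 ([GRW08, Lemma 2]).** *For the functions in Table 1, $oe_q^*=\max_{S\ne\emptyset}q(S)$.*

We write
$$n(S)=\sum_{i\in S}m_i,\qquad A(S)=\sum_{i\in S}m_i^2,\qquad B(S)=\sum_{i\in S}m_i\pi_i .$$
Expanding the squares gives
$$q(S)=\frac{A(S)-2n(S)B(S)+P\,n(S)^2}{n(S)\,(\alpha-\beta\, n(S))},\tag{1}$$
where $(\alpha,\beta)=(1,0)$ for Split and $(\alpha,\beta)=(N,1)$ for Gini. The denominator is positive for every nonempty $S$.

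Pearson's function is easy, as the result of [NK06] suggests. Here $q(S)$ is a weighted mean of the numbers $m_i/\pi_i$ with $i\in S$, minus $n(S)$. Keeping only the class with the largest $m_i/\pi_i$ cannot lower this value. Thus $oe^*_{\chi^2}=\max_i m_i(1/\pi_i-1)$, and we concentrate on Split and Gini.

As in [GRW08], we count arithmetic operations, including comparisons. Our algorithms apply them to rationals with $O(\log N)$ bits. We write $\log$ for the binary logarithm.

## 3 Faster Tight Optimistic Estimates

In this section, we first define two parameters of the database and state the main theorem. We then derive optimality conditions and use them to obtain the algorithms.

### 3.1 A Definition of Frequent and Crowded Classes

**Definition 1.** *Class $i$ is* frequent *if $\pi_i>P/2$, and* rare *otherwise. The number of frequent classes is denoted by $k$.*

**Definition 2.** *The* crowding number *$\kappa$ is the largest $j$ for which there are $j$ frequent classes whose largest prior is at most $1+1/j$ times their smallest prior.*

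We have $1\le\kappa\le k\le c$. Neither parameter depends on the subgroup.

**Theorem 1.** *Let $q$ be Split or Gini. For every subgroup (with $n<N$ for Gini), $oe_q^*$ can be computed exactly within each of the following bounds.*

- *(a) $O(2^kc\log c)$ operations, as a maximum over at most $2^k(c-k+1)$ sets of classes.*
- *(b) $O(c\,2^{c/2})$ expected operations, and also $O\big((c^2+c\,2^{k/2})(k+\log c)\big)$ expected operations, by randomized algorithms that never err.*
- *(c) $2^{O(\kappa+c^\varepsilon)}$ operations for any fixed $\varepsilon\in(0,1)$, where the hidden constant depends only on $\varepsilon$.*
- *(d) $O(c\,n^2)$ operations.*

Parts (a), (b) and (c) are proved in Sections 3.3, 3.4 and 3.5. Part (d) is a routine dynamic program, given in Section 3.6.

### 3.2 Optimality Conditions

Following Dinkelbach's approach to ratios [Din67], we compare $q$ with a number $t\ge0$. Define
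$$\rho_i=2\pi_i-P-\beta t,\qquad Z(S)=\sum_{i\in S}m_i\rho_i,\qquad H(S)=A(S)-t\alpha\,n(S)-n(S)Z(S).$$
Then $H(S)$ is the numerator of (1) minus $t$ times its denominator. So $H(\emptyset)=0$, and for nonempty $S$ the sign of $H(S)$ is that of $q(S)-t$.

Let
$$e_i(S)=m_i-\rho_i\,n(S)-Z(S)-t\alpha .$$
Up to a term that does not depend on $i$, this equals $m_i-2\pi_i n(S)$. Suppose we add to $S$ a set $X$ disjoint from $S$, and remove a set $Y\subseteq S$. With $U=n(X)-n(Y)$ and $V=Z(X)-Z(Y)$, multiplying out gives
$$H\big((S\cup X)\setminus Y\big)-H(S)=\sum_{i\in X}m_ie_i(S)-\sum_{i\in Y}m_ie_i(S)-UV.\tag{2}$$

Except in the proof of Lemma 4, we now take $t=oe^*_q$, so that $H\le0$ everywhere. This value is used only in the analysis. Let $S^*$ be an optimal set of largest cardinality, and put
$$x=n(S^*),\qquad \mu=A(S^*)/x,\qquad e_i=e_i(S^*).$$
From $H(S^*)=0$ we get $Z(S^*)+t\alpha=\mu$, and therefore
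$$e_i=m_i-\rho_ix-\mu .\tag{3}$$

**Lemma 2.** *If $i\in S^*$, then $e_i\ge-m_i\rho_i$. If $i\notin S^*$, then $e_i<m_i\rho_i$. In particular, a rare class belongs to $S^*$ if and only if $e_i\ge0$.*

*Proof.* By (2), removing a class $i\in S^*$ changes $H$ by $-m_ie_i-m_i^2\rho_i$. This change is at most $0$. Adding a class $i\notin S^*$ changes $H$ by $m_ie_i-m_i^2\rho_i$. This change is negative, since otherwise there would be a larger optimal set. The last claim follows because rare classes have $\rho_i\le0$. □

Single-variable conditions of this kind are a known tool in binary quadratic optimization, see [BN11].

### 3.3 A Greedy Rule for the Rare Classes

Given a set $F$ of frequent classes, we build its *greedy chain* as follows. Start with $S=F$. As long as some rare class is missing from $S$, add a missing rare class that maximizes
$$m_i-2\pi_i\,n(S).$$
Ties are broken arbitrarily. The chain consists of all the sets $S$ that occur. The rule does not involve $t$, and it is the same for Split and Gini.

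**Lemma 3.** *The set $S^*$ occurs in the greedy chain of its own frequent classes.*

*Proof.* The chain starts inside $S^*$. It suffices to show that if the current set $S$ is a proper subset of $S^*$, then the class $g$ added next lies in $S^*$.

The set $T=S^*\setminus S$ consists of rare classes, so $e_i(S)\le e_g(S)$ for all $i\in T$. By (2),
$$0\le H(S^*)-H(S)\le n(T)\,\big(e_g(S)-Z(T)\big).$$
Since $\rho_g\le0$, it follows that
$$e_g=e_g(S)-Z(T)-\rho_g\,n(T)\ge0 .$$
Lemma 2 now gives $g\in S^*$. □

*Proof of Theorem 1(a).* Evaluate (1) on the nonempty sets of all greedy chains, updating the sums $n(S),A(S),B(S)$ at each step. There are at most $2^k$ chains, each with at most $c-k+1$ sets.

A greedy step maximizes a linear function over the remaining points $(\pi_i,m_i)$ and then deletes the maximizer. A dynamic planar convex hull supports insertions, deletions and such queries in $O(\log c)$ amortized time [BJ02]. We store coinciding points once, with their multiplicity. Each chain thus costs $O(c\log c)$ operations. □

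**An Example.** Let the priors be $(0.6,0.1,0.1,0.1,0.1)$ and the counts of the subgroup $(10,8,6,2,1)$. Then $P=0.4$, so only class 1 is frequent. Both chains add the rare classes in the order $2,3,4,5$.

Starting from $\emptyset$, the Split qualities are $9.60$, $9.94$, $9.70$ and $9.58$. Starting from $\{1\}$, they are $2.00$, $2.71$, $3.13$, $3.05$ and $2.99$. The tight estimate is therefore $q(\{2,3\})\approx9.94$, found with 9 evaluations instead of 31.

### 3.4 Halving the Exponent

Next, we adapt the meet-in-the-middle method of Horowitz and Sahni [HS74]. In our case the two halves interact through a product, so sorting is replaced by a convex hull in three dimensions. We use two known results.

- A set of $M$ points in $\mathbb R^3$ can be preprocessed in $O(M\log M)$ time so that any linear function can be maximized over it in $O(\log M)$ time [DK90].
- Suppose that for instances of size $M$ of a maximization problem, we can do two things in time $D(M)$: decide whether the optimum exceeds a given number, and form a constant number of instances of size at most $\lceil M/2\rceil$ whose largest optimum is the optimum sought. If $D(M)/M$ is increasing and instances of constant size take constant time, then the optimum can be found in $O(D(M))$ expected time [Cha99].

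**Lemma 4.** *Let $\mathcal L_1,\mathcal L_2$ be lists of at most $M$ sets each, given by their sums $n,A,B$. Suppose every set in $\mathcal L_1$ is disjoint from every set in $\mathcal L_2$. With the convention $q(\emptyset)=0$, the maximum of $q(S\cup T)$ over $S\in\mathcal L_1$ and $T\in\mathcal L_2$ can be computed in $O(M\log M)$ expected operations.*

*Proof.* The maximum is nonnegative. It exceeds a given $t\ge0$ if and only if some pair has $H(S\cup T)>0$, where $H$ and $Z$ are formed with this $t$. We have
$$H(S\cup T)=H(S)+H(T)-n(S)Z(T)-Z(S)n(T).$$
For fixed $S$, this is an affine function of the point $(H(T),Z(T),n(T))$. One query for each $S$ therefore decides the question, at a total cost of $O(M\log M)$. Halving both lists gives four smaller instances that together cover all pairs, so the result of [Cha99] applies. □

*Proof of Theorem 1(b).* For the first bound, split the classes into two halves and list all subsets of each half.

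For the second bound, consider the lines $v=m_i-2\pi_iu$ of the rare classes in the $(u,v)$-plane. By Lemma 2, the rare part of $S^*$ consists of the classes whose lines pass through or above a certain point. After lowering the point slightly, these are the lines above a cell of the line arrangement. The arrangement has $O(c^2)$ cells and can be built in $O(c^2)$ time [EOS86], after merging identical lines. Moving to an adjacent cell changes the set by one line, so a traversal yields the sums $n,A,B$ of all these sets in $O(c^2)$ operations.

Let $k_1=\max(0,\lfloor k/2-\log c\rfloor)$. The list $\mathcal L_1$ combines each of these sets of rare classes with each subset of the first $k_1$ frequent classes. The list $\mathcal L_2$ contains the subsets of the other frequent classes. Both lists have length $O(c^2+c\,2^{k/2})$, and $S^*$ is one of the unions. Lemma 4 completes the proof. □

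### 3.5 A Bound in Terms of the Crowding Number

So far, we have allowed every combination of the frequent classes. We now show that few combinations can be optimal unless many priors are close together. The idea is to exchange many classes at once. If the classes brought in and the classes taken out have nearly the same total count but clearly different priors, the term $UV$ in (2) can be used to increase $H$.

**Critical classes.** By Lemma 2, we have $I\subseteq S^*\subseteq J$, where
$$I=\{i: e_i\ge m_i\rho_i\},\qquad J=\{i:e_i\ge-m_i\rho_i\}.$$
We call the classes in
$$K=\{i\in J\setminus I:\ m_i\le x/2\}$$
*critical*. At most one class of $S^*$ has $m_i>x/2$. So $S^*$ consists of $I$, a subset of $K$, and at most one further class.

A critical class has $\rho_i>0$ and is therefore frequent. By (3), it satisfies
$$\rho_i(x-m_i)\le m_i-\mu<\rho_i(x+m_i).\tag{4}$$
In particular, $m_i>\mu$. The Cauchy–Schwarz inequality gives $\mu\ge x/c$, and hence
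$$x/c<m_i\le x/2\qquad\text{for all }i\in K.\tag{5}$$
Moreover, if $i,i'\in K$ and $m_{i'}\ge6m_i$, then (4) gives
$$\rho_{i'}>\frac{2(m_{i'}-\mu)}{3x}\ge\frac{4(m_i-\mu)}{x}\ge2\rho_i .\tag{6}$$

**Definition 3.** *Two sets $X\subseteq K\setminus S^*$ and $Y\subseteq K\cap S^*$ form an* inverted pair *if there is a number $\theta$ such that $e_i\ge\theta$ on $X$ and $e_i\le\theta$ on $Y$.*

Subsets of an inverted pair again form an inverted pair. The following exchange lemma is the key step.

**Lemma 5.** *Let $X,Y$ be an inverted pair and let $a,\ell>0$. Suppose that $m_i<2a$ on $X\cup Y$ and that $n(X),n(Y)\ge\ell a$. Then, both for $(E,F)=(X,Y)$ and for $(E,F)=(Y,X)$,*
$$\max_{i\in E}\rho_i\ \ge\ (1-4/\ell)\,\min_{i\in F}\rho_i .$$

*Proof.* Add a subset of $X$ to $S^*$ and remove a subset of $Y$. By (2), $0\ge U(\theta-V)$. So $V\ge\theta$ whenever $U>0$, and $V\le\theta$ whenever $U<0$. Interchanging the roles of $X$ and $Y$ negates both $U$ and $V$. For either choice of $(E,F)$, we conclude that
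$$Z(E')-Z(F')\ge Z(E'')-Z(F'')\tag{7}$$
for all $E',E''\subseteq E$ and $F',F''\subseteq F$ with $n(E')>n(F')$ and $n(E'')<n(F'')$.

Let $\xi=\max_E\rho_i$ and $\eta=\min_F\rho_i>0$. We may assume $\xi<\eta$. We choose $E'$ and $F'$ as follows.

- If $n(E)>n(F)$, let $F'=F$, and let $E'$ be a minimal subset of $E$ with $n(E')>n(F)$.
- Otherwise, let $E'=E$, and let $F'$ be a maximal subset of $F$ with $n(F')<n(E)$.

In both cases, $0<n(E')-n(F')<2a$ and $n(E')\ge\ell a$. Let $E''=\emptyset$, and let $F''$ consist of one class with $\rho_i=\eta$. Then (7) yields
$$-2a\eta\ \le\ \xi\,n(E')-\eta\,n(F')\ \le\ 2a\eta-(\eta-\xi)\,\ell a .$$
Thus $(\eta-\xi)\ell\le4\eta$, as claimed. □

**Blocks.** Order the classes by decreasing $e_i$, breaking ties by index. Divide $K$ into the *blocks*
$$K_s=\{i\in K:2^s\le m_i<2^{s+1}\}.$$
By (5), the indices of any two nonempty blocks differ by less than $\log c$. So there are at most $1+\log c$ nonempty blocks.

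Let $Q_s$ consist of the first $|K_s\cap S^*|$ classes of $K_s$, and put
$$X_s=Q_s\setminus S^*,\qquad Y_s=(K_s\cap S^*)\setminus Q_s .$$
These two sets form an inverted pair and have the same cardinality, which we call $j_s$. They describe how $S^*$ deviates from a prefix of the block. The next two lemmas limit these deviations, first within one block and then across blocks. Fix
$$h=\max\big(\kappa+1,\ \lceil c^\varepsilon\rceil,\ 16\big).$$

**Lemma 6.** *Every block has $j_s\le24h$. Furthermore, for each $j\le24h$, a list $\mathcal E_j$ of sets can be generated from the priors in $2^{O(\sqrt{jh})}c^{O(1)}$ operations, such that $X_s,Y_s\in\mathcal E_j$ whenever $j_s=j$.*

The reason is that Lemma 5 forces most priors in $X_s\cup Y_s$ into a narrow range, and such a range contains few frequent classes. The proof is in Appendix A.

**Lemma 7.** $\displaystyle\sum_s\sqrt{j_s}\ \le\ 3(1+\log c)+20(1+1/\varepsilon)\sqrt h .$

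*Proof.* We first claim that
$$s'\ge s+4\ \text{ and }\ j_{s'}\ge9\quad\Longrightarrow\quad j_s<9\cdot2^{s'-s}.\tag{8}$$
Suppose this fails. Comparing the thresholds $\theta$ of the two blocks shows that $X_s,Y_{s'}$ or $X_{s'},Y_s$ is an inverted pair. Apply Lemma 5 to this pair with $a=2^{s'}$ and $\ell=9$, where $E$ is the set from block $s$. We obtain $i\in K_s$ and $i'\in K_{s'}$ with $\rho_i\ge\frac59\rho_{i'}$. As $m_{i'}>8m_i$, this contradicts (6).

The blocks with $j_s\le8$ contribute at most $3(1+\log c)$ to the sum. Let $s_1<s_2<\dots$ be the indices of the other blocks. By Lemma 6, the last four of them contribute at most $20\sqrt h$. For each earlier one, put $d_r=s_{r+4}-s_r\ge4$. Lemma 6 and (8) give
$$\sqrt{j_{s_r}}\ \le\ 5\min\big(\sqrt h,\ 2^{d_r/2}\big)\ \le\ \frac{5\,d_r\sqrt h}{\log h}.$$
The second inequality is immediate if $d_r\ge\log h$. Otherwise it holds because $2^y/y$ is increasing for $y\ge2$. Finally, $\sum_rd_r\le4\log c$ and $\log h\ge\varepsilon\log c$, so these blocks contribute at most $20\sqrt h/\varepsilon$. □

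*Proof of Theorem 1(c).* We have
$$S^*=I\ \cup\ R\ \cup\ \bigcup_s\big((Q_s\setminus X_s)\cup Y_s\big)\tag{9}$$
for some set $R$ with $|R|\le1$. The algorithm tries all possibilities for the right-hand side, in three stages.

1. *Choose $I$, $K$, $R$ and the order of the classes.* By (3), each of $I$ and $J$ is defined by one linear inequality on the points $(m_i,\pi_i,m_i\pi_i)\in\mathbb R^3$. There are $O(c^3)$ subsets of this kind, and they can be listed in polynomial time by hyperplane arrangements [EOS86]. The set $\{i:m_i\le x/2\}$ has at most $c+1$ possible values, and so has $R$. The order is that of the numbers $m_i-2\pi_ix$, and $O(c^2)$ orders arise as $x$ varies. This stage thus has $c^{O(1)}$ choices. We discard those with more than $1+\log c$ nonempty blocks.

2. *Choose $|Q_s|$ and $j_s$ for each block.* There are $c^{O(\log c)}$ choices. We discard those that violate the bounds of Lemma 6 or Lemma 7.

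3. *Choose $X_s,Y_s\in\mathcal E_{j_s}$ for each block.* By the same two lemmas, the number of choices is at most
$$c^{O(\log c)}\,2^{O\left(\sqrt h\,\sum_s\sqrt{j_s}\right)}=2^{O(\log^2c+\sqrt h\log c+h)} .$$

Since $h\ge c^\varepsilon$, there are $2^{O(h)}=2^{O(\kappa+c^\varepsilon)}$ choices altogether. For each choice we form the set (9), drop any classes with $m_i=0$, and evaluate $q$ if the result is nonempty. No value exceeds $oe_q^*$, and one of the sets is $S^*$. The largest value is therefore $oe_q^*$. □

### 3.6 Consequences for Typical Class Distributions

We say that a database follows a *power law with exponent $\gamma>0$* if class $i$ has $\lceil L\,i^{-\gamma}\rceil$ rows, for some $L\ge c^{\gamma+1}$. The lower bound on $L$ ensures that rounding changes each class size by a factor of at most $1+1/c$.

**Corollary 1.** *For Split and Gini, the following bounds hold for all subgroups of the database at once (with $n<N$ for Gini).*

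- *(i) For all priors outside a subset of the probability simplex of relative volume at most $c\,16^{-\sqrt c}$, the tight estimate takes $2^{O(\sqrt c)}$ operations.*
- *(ii) The same bound holds under a power law with any fixed exponent $\gamma>0$.*
- *(iii) Under a power law with $\gamma\ge1$, the tight estimate takes $O(c^2\log c)$ expected operations.*

*Proof.* (i) A uniform point of the simplex is obtained by normalizing independent standard exponential variables $W_1,\dots,W_c$. The density of $\ln W_i$ is at most $1/e$. Let $j=\lceil2\sqrt c\rceil+1$. If $\kappa\ge j$, then $j$ of these logarithms lie in an interval of length $1/j$. We take a union bound over the smallest of them and the set of the others. The probability is at most
$$c\binom{c-1}{j-1}\Big(\frac1{ej}\Big)^{j-1}\le c\Big(\frac{c}{j(j-1)}\Big)^{j-1}\le c\,16^{-\sqrt c}.$$
Outside this event, $\kappa=O(\sqrt c)$, and we apply Theorem 1(c) with $\varepsilon=1/2$.

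(ii) Among any $j$ classes, the logarithms of the unrounded sizes span at least $\gamma\ln(1+(j-1)/c)\ge\gamma(j-1)/(2c)$. If their priors are within a factor $1+1/j$, this span is at most $1/j+1/c\le2/j$. Hence $\kappa\le1+2\sqrt{c/\gamma}$, and Theorem 1(c) applies again.

(iii) A frequent class has $2\pi_i>P\ge\pi_1^2$. We also have $N\pi_1\ge L$, $N\pi_i\le(1+1/c)L/i$ and $N\le(1+1/c)L(1+\ln c)$. Together, these give $i<2(1+1/c)^2(1+\ln c)$. So $k\le2\ln c+O(1)$ and $2^{k/2}=O(c)$. Now apply the second bound of Theorem 1(b). □

It remains to prove the bound in terms of the subgroup size.

*Proof of Theorem 1(d).* Fix a size $y\in\{1,\dots,n\}$. For subsets of this size, each function in Table 1 is a sum of $c$ terms, where the $i$-th term depends only on the number of selected rows of class $i$. We must choose each of these numbers from $\{0,m_i\}$ so that their total is $y$. The usual knapsack recursion over classes and partial totals finds the best choice, or reports that none exists, in $O(cy)$ operations. We take the best result over all $y$. □

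## 4 Limits of Exact Computation

In this section, we show that an exponential cost remains in the worst case, under standard assumptions. The input consists of the class counts of the subgroup and of the database, written in binary. This is the relevant model for bounds that do not depend on the number of rows, such as $O(c\,2^c)$. By Theorem 1(d), the problem is polynomial if the counts are written in unary.

**Lemma 8.** *Let positive integers $b_1,\dots,b_r$ with sum $b$ be given, together with a target $z\in\{1,\dots,b\}$ and a cardinality $d\in\{1,\dots,r\}$. For Split and for Gini, one can construct in polynomial time class counts with $c=r+2$ and $n\le (r+1)^{O(1)}b^2$, and a rational threshold, such that $oe_q^*$ reaches the threshold if and only if some $d$ of the numbers $b_i$ sum to $z$.*

The proof is in Appendix B. In keeping with Section 3.5, the construction gives $r$ classes nearly equal priors.

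For the second part of the next theorem we use a result of Abboud et al. [ABHS19]. Under the Strong Exponential Time Hypothesis (SETH), for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $r$ numbers and target $z$ cannot be solved in time $O(z^{1-\delta}2^{\delta' r})$.

**Theorem 2.** *For both Split and Gini, with counts written in binary, the following hold.*

- *(i) Deciding whether $oe_q^*$ reaches a given rational threshold is NP-complete.*
- *(ii) Under SETH, no deterministic algorithm computes $oe^*_q$ in time $2^{o(c)}\,n^{1/2-\delta}(\log N)^{O(1)}$, for any fixed $\delta\in(0,1/2]$.*

*Proof.* (i) By Lemma 1, a set of classes is a certificate. Subset Sum with a prescribed cardinality is NP-complete [GJ79], and Lemma 8 reduces it to our problem.

(ii) Given an instance of Subset Sum, delete the numbers above $z$. Then $b\le rz$, and we may assume $z\le b$. Apply Lemma 8 for $d=1,\dots,r$. The supposed algorithm would solve the instance in time $2^{o(r)}z^{1-2\delta}(\log 2z)^{O(1)}$, contradicting [ABHS19]. □

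Since $\kappa\le c$, part (ii) shows that under SETH the bound of Theorem 1(c) cannot be improved to $2^{o(\kappa)+O(c^\varepsilon)}$.

## 5 Summary and Discussion

We have shown that the tight estimates of [GRW08] for Split and Gini can be obtained without trying all class combinations. The exponent can always be halved, and it drops to $O(\sqrt c)$ for almost all class distributions. The computed value is unchanged, so a search using these algorithms prunes exactly as it does with the original tight estimate. Our results are bounds on running time, and we have not run experiments. The greedy rule is simple to implement. The algorithm of Section 3.5 has large constants and is mainly of theoretical interest.

Bounding a convex quality function by its values at the corners of a box was already used by Morishita and Sese [MS00] for two classes. Later work gave efficient tight estimates for other objectives, such as dispersion-corrected [BGGV17] and representative [KBV17] subgroups. Yang et al. [YHS+26] use Subset Sum to prove the hardness of a different problem, the selection of regions with maximal Kullback–Leibler divergence under a support constraint.

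Our function $H$ is a binary quadratic function of rank at most two, and such functions have been studied in their own right. Allemand et al. [AFLS01] solve the convex case of fixed rank in polynomial time. Çela, Klinz and Meyer [ÇKM06] give a pseudo-polynomial algorithm for fixed rank, which anticipates the kind of bound in Theorem 1(d). Ben-Ameur and Neto [BN11] use arrangements to obtain polynomial time for fixed rank when only logarithmically many diagonal entries have the unfavorable sign. Our separation of rare and frequent classes is an instance of their idea, to which Lemma 3 adds the reduction to a single chain. Comparing an optimum with a prefix of a sorted order is familiar from knapsack problems [BZ80]. We are not aware of earlier versions of Lemma 5 or of the crowding bound. The general problem is known to be NP-hard already for rank one (see [ÇKM06]). This does not directly give Theorem 2, because the coefficients of $H$ are tied to one another through the counts and the priors.

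Two gaps remain. First, we do not claim that the exponent $c/2$ is optimal. By Lemma 8, any smaller exponent would carry over to Subset Sum, for which algorithms below $2^{r/2}$ have recently been announced [LY26, Ope26]. It would be interesting to know whether those methods extend to tight estimates. Second, our upper bound in terms of the subgroup size is quadratic, while Theorem 2 only excludes exponents below $1/2$.

## A Proof of Lemma 6

Write $X=X_s$, $Y=Y_s$ and $j=j_s$. If $j<32$, then $j\le24h$, and we let $\mathcal E_j$ contain all sets of $j$ classes. From now on, let $j\ge32$.

### A.1 The Priors Lie in Narrow Ranges

Sort $X$ and $Y$ separately by prior. The class in position $p$ of either list has *depth* $\min(p,j+1-p)$. Let $o$ be a class of $Y$ with the largest possible depth, $\lceil j/2\rceil$.

Let $\ell\ge8$ be an integer, and let $i\in X$ have depth at least $\ell$. Apply Lemma 5 with $a=2^s$, where $E$ consists of the first $\ell$ classes of $X$ and $F$ of the last $\ell$ classes of $Y$. Since $\rho$ increases with the prior, we get $\rho_i\ge(1-4/\ell)\rho_o$. Taking instead the first $\ell$ classes of $Y$ and the last $\ell$ classes of $X$ gives $\rho_o\ge(1-4/\ell)\rho_i$.

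We have $2\pi_i=\rho_i+P+\beta t$ with $P+\beta t>0$, so both inequalities remain true with $\pi$ in place of $\rho$. As $-\ln(1-y)\le2y$ for $0\le y\le1/2$, the class $i$ belongs to
$$C_\ell=\{i'\text{ frequent}:\ |\ln(\pi_{i'}/\pi_o)|\le8/\ell\}.$$

Since $h>\kappa$ and $\ln(1+1/h)\ge1/(2h)$, an interval of length $1/(2h)$ contains $\ln\pi_{i'}$ for fewer than $h$ frequent classes $i'$. Therefore
$$|C_\ell|\le h\,(32h/\ell+1).\tag{10}$$

Now take $\ell=\lfloor j/4\rfloor$, which is at least $8$ and at least $j/8$. At least $j/2$ classes of $X$ have depth at least $\ell$. So (10) gives $j/2\le256h^2/j+h$, and hence $j\le(1+\sqrt{513})\,h<24h$.

### A.2 Listing the Possible Sets

To specify $X$, we first choose $o$ and the at most 14 classes of depth less than 8. This gives $c^{O(1)}$ possibilities.

Then, for each power of two $\ell$ with $8\le\ell\le\lceil j/2\rceil$, we choose the classes with depth in $[\ell,2\ell)$. There are at most $2\ell$ of them, and they lie in $C_\ell$. Since $\ell\le12h$, the number $M=288h^2/\ell$ is at least $2\ell$, and by (10) it is at least $|C_\ell|$. The number of possibilities for this $\ell$ is thus at most
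$$\Big(\frac{eM}{2\ell}\Big)^{2\ell}\le\Big(\frac{20h}{\ell}\Big)^{4\ell}=2^{O(\sqrt{\ell h})},$$
where we used $\log y=O(\sqrt y)$ for $y\ge1$.

The sum of $\sqrt{\ell h}$ over these powers of two is $O(\sqrt{jh})$. Running through all choices therefore generates a list $\mathcal E_j$ containing $X$ within the stated bound. The argument is symmetric in $X$ and $Y$, so the list also contains $Y$. □

## B Proof of Lemma 8

### B.1 The Subgroup

The classes are $0,1,\dots,r+1$. Put
$$\Delta=8(r+1)b,\qquad M=2b^2+8(r+2)^2\Delta,$$
$$m_0=M-\Delta,\qquad m_i=M+b_i\quad(1\le i\le r),\qquad m_{r+1}=0 .$$
Then $m_0\ge M/2$ and $n\le(r+1)M$, which gives the stated bound on $n$. In this appendix, $x$ and $\mu$ denote the numbers
$$x=m_0+dM+z,\qquad \mu=\frac{m_0^2+dM^2+2Mz}{x}.$$
We have $M\le x\le n$ and $M-\mu=(m_0\Delta-Mz)/x$. The last expression is at most $\Delta$ and at least $(\Delta/2-b)/(r+1)\ge3b$. Hence
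$$m_0\le\mu\le M-3b .\tag{11}$$

Consider $S=\{0\}\cup T$ with $T\subseteq\{1,\dots,r\}$. Let $u=|T|-d$ and $v=\sum_{i\in T}b_i-z$, so that $T$ is a solution exactly when $u=v=0$. Direct expansion gives
$$n(S)-x=uM+v,\qquad A(S)-\mu\,n(S)=uM(M-\mu)+v(2M-\mu)+\sum_{i\in T}b_i^2 .$$
Here $|v|\le b$, $M\le2M-\mu\le2M$, and $0\le\sum_{i\in T}b_i^2\le b^2\le M/2$.

If $u\ne0$, then by (11) both expressions have the sign of $u$. If $u=0$ and $v\neq0$, both have the sign of $v$. In either case, the first has absolute value at least $1$ and the second at least $M/2$. Consequently, the product
$$D(S)=\big(n(S)-x\big)\big(A(S)-\mu\,n(S)\big)$$
is $0$ if $T$ is a solution, and is at least $M/2$ otherwise.

### B.2 The Priors

For $1\le i\le r$, let $\omega_i=(m_i-\mu)/x$. By (11), $0<\omega_i\le2\Delta/M$, and so $\sum_i\omega_i\le1/(r+2)$. For $\sigma\in\big[\frac1{2r+4},\frac1{r+2}\big]$, define
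$$\pi_0=\frac\sigma2,\qquad \pi_i=\sigma+\frac{\omega_i}2\quad(1\le i\le r),\qquad \pi_{r+1}=1-\sum_{i=0}^r\pi_i .$$

At the upper end of the interval, $\pi_{r+1}$ lies in $[\sigma,3\sigma/2]$. It grows as $\sigma$ decreases, so all priors are positive on the whole interval. At the upper end we also have $P\le\max_i\pi_i\le3\sigma/2<2\sigma$. At the lower end, $P\ge1/(r+2)=2\sigma$.

Let $g=M/(2n^2)$, which is less than $1$. The function $P-2\sigma$ has derivative $O(r)$ in absolute value on the interval. Bisection therefore finds in polynomial time a rational $\sigma$ with
$$|P-2\sigma|\le g/(4n).$$
We fix this $\sigma$.

### B.3 The Threshold

Define
$$f(S)=\frac{A(S)}{n(S)}+\sum_{i\in S}m_i(2\sigma-2\pi_i).$$
By (1), the Split quality of $S$ is $f(S)+(P-2\sigma)n(S)$, which differs from $f(S)$ by at most $g/4$.

If $0\in S$, substituting the priors gives
$$f(S)=\frac{A(S)}{n(S)}+\sigma m_0-\frac{A(S)-\mu\,n(S)-m_0(m_0-\mu)}{x}=\tau-\frac{D(S)}{x\,n(S)},$$
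where
$$\tau=\mu+\sigma m_0-\frac{m_0(\mu-m_0)}{x}.$$
So $f(S)=\tau$ if $S\setminus\{0\}$ is a solution, and $f(S)\le\tau-g$ otherwise.

Using $m_0\le x$ and (11), we get
$$2M\ \ge\ \tau\ \ge\ (1+\sigma)m_0\ \ge\ M-\Delta+\frac{M}{4r+8}\ \ge\ M+b+1 .$$
If $0\notin S$, then $f(S)\le A(S)/n(S)\le M+b\le\tau-g$.

It follows that the tight Split estimate is at least $\tau-g/4$ if a solution exists, and at most $\tau-3g/4$ if not. The threshold $\tau-g/2$ separates the two cases.

Finally, choose $N\ge n+24Mn/g$, with polynomially many bits, such that every $N\pi_i$ is an integer and $N\pi_i\ge m_i$. The counts then describe a database and a subgroup of it. For every nonempty $S$, the Split quality is at most $3M$, and
$$0\ \le\ N\cdot\mathrm{Gini}(S)-\mathrm{Split}(S)\ =\ \frac{n(S)\,\mathrm{Split}(S)}{N-n(S)}\ \le\ \frac g8 .$$
Hence the threshold $(\tau-g/2)/N$ separates the two cases for Gini. □
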